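# Understanding the Variance of MINE without the Delta Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational estimators of mutual information (MI) become noisy when the MI is large. Song & Ermon (2020) explained this with two variance lower bounds that are exponential in the MI: one for the sample average of the density ratio, and an asymptotic one for its logarithm, which appears in the MINE estimator. Their argument for the second bound is a first-order approximation, and the usual way to justify it goes through the central limit theorem. We replace this step with a three-line covariance computation that uses the mean value theorem and Jensen's inequality and holds at every batch size. A second short estimate shows that the limit in their statement exists and identifies it. This proves the whole theorem under its original assumptions, with no appeal to convergence in distribution.

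## 1 Introduction

Estimating mutual information (MI) from samples is a basic task in representation learning. Popular estimators such as NWJ (Nguyen et al., 2010) and MINE (Belghazi et al., 2018) fit a density ratio and then average it over a mini-batch. NWJ uses this average directly, while MINE uses its logarithm.

The main theorem of Song & Ermon (2020, Theorem 2) says that both quantities are noisy even when the density ratio is exact. With batch size $n$ and mutual information $I$, the average has variance at least $(e^I-1)/n$, and the same holds asymptotically for its logarithm. The first claim takes one line. The difficulty lies in the second, because the logarithm is singular at zero and the density ratio is only assumed to have two moments.

In this paper, we give an elementary proof of that theorem. First, we bound the variance of the logarithm through its *covariance with a single sample*. This covariance is the expectation of a non-negative quantity, so we can bound it from below pointwise and there is no remainder to control. This already gives the exponential lower bound for the limit inferior. Second, since the theorem is stated with a limit, we show that the limit exists.

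## 2 Background and Related Work

### 2.1 Notations

Let $P \ll Q$ be probability measures with density ratio $r^\star = \mathrm{d}P/\mathrm{d}Q$. When $P$ is a joint distribution and $Q$ is the product of its marginals, $D_{\mathrm{KL}}(P\Vert Q)=\mathbb{E}_P[\log r^\star]$ is the MI. We write $Q_n$ for the empirical distribution of $n$ i.i.d. draws from $Q$, and $R_1,\dots,R_n$ for the values of $r^\star$ at these draws. The $R_i$ are i.i.d. and non-negative with mean $1$. We set

$$
R := R_1,\qquad \sigma^2 := \mathrm{Var}_Q[r^\star],\qquad Z_n := \mathbb{E}_{Q_n}[r^\star]=\frac1n\sum_{i=1}^n R_i,\qquad L_n := \log Z_n .
$$

As in the original theorem, we assume only that $\sigma^2<\infty$. A random variable that is not square integrable is assigned variance $+\infty$, and limits are taken in $[0,\infty]$. Some such convention is needed to read the theorem: for two identical fair bits, $r^\star\in\{0,2\}$ and $L_n=-\infty$ with probability $2^{-n}$.

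### 2.2 Variance of the log-partition estimate

Song & Ermon (2020) pass from $Z_n$ to $L_n$ by noting that $\mathrm{Var}[Z_n]\to0$ and applying the approximation $\mathrm{Var}[f(Z)]\approx f'(\mathbb{E}[Z])^2\,\mathrm{Var}[Z]$ with $f=\log$. This step needs a justification beyond the mean and variance of $Z_n$. For example, for $n\ge2$ let $W_n$ equal $2$ with probability $1/(n+1)$ and $1-1/n$ otherwise. Then $\mathbb{E}[W_n]=1$ and $n\,\mathrm{Var}[W_n]=1$, but

$$
n\,\mathrm{Var}[\log W_n]=\frac{n^2}{(n+1)^2}\log^2\frac{2n}{n-1}\;\longrightarrow\;\log^2 2<1 .
$$

The simplest justification we know from the existing literature combines three textbook results (see van der Vaart, 1998, Chapters 2–3; Lehmann & Casella, 1998, Section 6.1):

1. The central limit theorem gives $\sqrt n\,(Z_n-1)\Rightarrow\mathcal N(0,\sigma^2)$.
2. The delta method for distributions transfers this limit to $\sqrt n\,L_n$.
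3. Variance is lower semicontinuous under convergence in distribution.

This yields $\liminf_n n\,\mathrm{Var}[L_n]\ge\sigma^2$, and leaves the existence of the limit open.

Another line of work expands moments of sample averages under additional assumptions. Domke & Sheldon (2018) obtain the leading term of $\mathbb{E}[L_n]$, assuming a moment of order greater than two and $\limsup_n\mathbb{E}[1/Z_n]<\infty$. Daudel & Roueff (2024) obtain limiting variances for ratios of sample averages, assuming second moments and a polynomial bound on the mass near zero. Our proof uses none of the results in this subsection.

## 3 Variance bounds via the covariance with a single sample

### 3.1 A lower bound for every batch size

The following inequality takes the place of the three results above.

**Lemma 1.** *For all $n\ge1$,*

$$
n\,\mathrm{Var}[L_n]\;\ge\;\mathbb{E}\left[(R-1)^2\,\frac{n-R}{n+R}\right]. \tag{1}
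$$

Appendix A.1 contains the proof. Since $\mathrm{Var}[L_n-Z_n]\ge0$, it is enough to bound $\mathrm{Cov}[Z_n,L_n]$ from below. With $T=R_2+\dots+R_n$, the entire computation is

$$
\mathrm{Cov}[Z_n,L_n]=\mathbb{E}\left[(R-1)\log\frac{R+T}{1+T}\right]\ge\mathbb{E}\left[\frac{(R-1)^2}{1+R+T}\right]\ge\mathbb{E}\left[\frac{(R-1)^2}{n+R}\right].
$$

The singularity at zero does no harm here, because a steeper logarithm only increases the integrand.

**Origins of the steps.** Each device is known. Bounding a variance from below by a covariance with a linear statistic is the idea behind the inequality of Chapman & Robbins (1951) and the projection method of Hájek (1968). Subtracting a term that omits one sample is standard in Stein's method (Stein, 1972). Jensen's inequality is applied to the samples in a batch in a similar way in analyses of importance resampling (Verdun et al., 2025) and of contrastive predictive coding (Ryu et al., 2025). Our contribution is to combine these into (1), which we have not seen before.

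### 3.2 A matching upper bound

The next lemma is needed only to replace "$\liminf$" by "$\lim$".

**Lemma 2.** *If $\mathrm{Var}[L_k]<\infty$ for some $k$, then $\limsup_{n\to\infty} n\,\mathrm{Var}[L_n]\le\sigma^2$.*

The proof, also in Appendix A.1, takes the expectation of one pointwise inequality. It handles small values of $Z_n$ by the exponential bounding device of Chernoff (1952).

## 4 The variance grows exponentially with mutual information

We can now state the theorem. Inequalities (2) and (3) are Theorem 2 of Song & Ermon (2020), and the last sentence is a by-product of our proof.

**Theorem 1.** *Let $P\ll Q$, and suppose that $r^\star=\mathrm{d}P/\mathrm{d}Q$ has finite variance $\sigma^2$ under $Q$. Then*

$$
\mathrm{Var}\big[\mathbb{E}_{Q_n}[r^\star]\big]\;\ge\;\frac{e^{D_{\mathrm{KL}}(P\Vert Q)}-1}{n}\qquad\text{for all } n\ge1, \tag{2}
$$

$$
\lim_{n\to\infty} n\,\mathrm{Var}\big[\log\mathbb{E}_{Q_n}[r^\star]\big]\;\ge\;e^{D_{\mathrm{KL}}(P\Vert Q)}-1. \tag{3}
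$$

*The limit in (3) equals $\sigma^2$ if the variance there is finite for some $n$, and equals $+\infty$ otherwise.*

Appendix A.2 contains the proof, which lets $n\to\infty$ in (1). The divergence enters through the classical bound $\sigma^2\ge e^{D_{\mathrm{KL}}(P\Vert Q)}-1$ (see Gibbs & Su, 2002). For this bound and for (2), we keep the argument of Song & Ermon. Their consequence for the two estimators also follows as in their paper.

**Corollary 1.** *In the setting of Theorem 1, let $P_m$ be the empirical distribution of $m$ i.i.d. draws from $P$, independent of $Q_n$. Put $I_{\mathrm{NWJ}}^{m,n}=\mathbb{E}_{P_m}[\log r^\star]+1-Z_n$ and $I_{\mathrm{MINE}}^{m,n}=\mathbb{E}_{P_m}[\log r^\star]-L_n$. Then for every $m$,*

$$
\mathrm{Var}[I_{\mathrm{NWJ}}^{m,n}]\ge\frac{e^{D_{\mathrm{KL}}(P\Vert Q)}-1}{n},\qquad \lim_{n\to\infty}n\,\mathrm{Var}[I_{\mathrm{MINE}}^{m,n}]\ge e^{D_{\mathrm{KL}}(P\Vert Q)}-1 .
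$$

## 5 Discussion

The exponential variance of MINE follows from the covariance between the log-partition estimate and one of its samples. Table 1 compares this argument with the two described in Section 2.2. The original argument is shorter on the page because it asserts the passage from $Z_n$ to $L_n$. The textbook completion proves that passage by way of asymptotic normality. Our proof needs only elementary inequalities and dominated convergence.

**Table 1:** Three arguments for (3).

| Argument | Tools for the lower bound | $\liminf$ bound proved | Limit shown to exist | Bound at finite $n$ |
|---|---|---|---|---|
| Song & Ermon (2020) | First-order approximation | Step not justified | No | No |
| Textbook completion | Central limit theorem, delta method, semicontinuity of variance | Yes | No | No |
| This paper | Mean value theorem, Jensen, dominated convergence | Yes | Yes (Lemma 2) | Yes (Lemma 1) |

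Inequality (1) also gives explicit batch sizes at which the exponential bound applies. For instance, if $r^\star\le C$ and $n\ge C$, then $(n-R)/(n+R)\ge(n-C)/(n+C)\ge0$, and hence

$$
\mathrm{Var}[L_n]\;\ge\;\frac{n-C}{n+C}\cdot\frac{e^{D_{\mathrm{KL}}(P\Vert Q)}-1}{n}.
$$

## A Proofs

### A.1 Proofs in Section 3

**Lemma 1.** *For all $n\ge1$, $\;n\,\mathrm{Var}[L_n]\ge\mathbb{E}\big[(R-1)^2\,\frac{n-R}{n+R}\big]$.*

*Proof.* We may assume $\mathbb{E}[L_n^2]<\infty$, since otherwise the left side is infinite. Let $T=R_2+\dots+R_n$, so that $R+T=nZ_n>0$ almost surely. By symmetry, $\mathrm{Cov}[Z_n,L_n]=\mathbb{E}[(R-1)L_n]$. Therefore

$$
\begin{align}
\mathrm{Cov}[Z_n,L_n]&=\mathbb{E}\Big[(R-1)\big(\log(R+T)-\log(1+T)\big)\Big] \tag{4}\\
&\ge\mathbb{E}\left[\frac{(R-1)^2}{1+R+T}\right] \tag{5}\\
&\ge\mathbb{E}\left[\frac{(R-1)^2}{n+R}\right]. \tag{6}
\end{align}
$$

In (4) we subtracted $\log((1+T)/n)$ from $L_n$. This term is integrable and independent of the mean-zero factor $R-1$, so the expectation is unchanged. In (5), the mean value theorem writes the difference of logarithms as $(R-1)/\xi$ with $0<\xi\le1+R+T$. In (6) we applied Jensen's inequality to the convex map $t\mapsto1/(1+R+t)$, conditionally on $R$, with $\mathbb{E}[T\mid R]=n-1$.

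Expanding $\mathrm{Var}[L_n-Z_n]\ge0$ and using $n\,\mathrm{Var}[Z_n]=\sigma^2=\mathbb{E}[(R-1)^2]$, we get

$$
n\,\mathrm{Var}[L_n]\;\ge\;2n\,\mathrm{Cov}[Z_n,L_n]-\sigma^2\;\ge\;\mathbb{E}\left[(R-1)^2\left(\frac{2n}{n+R}-1\right)\right],
$$

which is the claim. ∎

**Lemma 2.** *If $\mathrm{Var}[L_k]<\infty$ for some $k$, then $\limsup_{n\to\infty} n\,\mathrm{Var}[L_n]\le\sigma^2$.*

*Proof.* Fix $a\in(0,1)$. The function $\lambda\mapsto\mathbb{E}[e^{\lambda(a-R)}]$ equals $1$ at $\lambda=0$ and has right derivative $a-1<0$ there. We may thus fix $\lambda>0$ at which its value $\rho$ is less than $1$. For $n>k$, write $A=R_1+\dots+R_k$ and $B=R_{k+1}+\dots+R_n$. Then

$$
L_n^2\;\le\;\frac{(Z_n-1)^2}{a^2}+\log^2(A/n)\;e^{\lambda(an-B)}. \tag{7}
$$

If $Z_n\ge a$, the first term suffices, because $\log$ is $(1/a)$-Lipschitz on $[a,\infty)$. If $Z_n<a$, the second term suffices, because $A/n\le Z_n<1$ and $B<an$.

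Now $A$ and $B$ are independent, and $\log(A/n)=L_k-\log(n/k)$. Taking expectations in (7) gives

$$
n\,\mathrm{Var}[L_n]\;\le\;n\,\mathbb{E}[L_n^2]\;\le\;\frac{\sigma^2}{a^2}+n\,e^{\lambda ak}\rho^{\,n-k}\;\mathbb{E}\Big[\big(L_k-\log(n/k)\big)^2\Big].
$$

The last term is $O(n\rho^n\log^2n)$ and tends to $0$. Let $n\to\infty$ and then $a\to1$. ∎

### A.2 Proofs in Section 4

**Theorem 1.** *If $\sigma^2<\infty$, then (2) and (3) hold. The limit in (3) is $\sigma^2$ if some $\mathrm{Var}[L_n]$ is finite, and $+\infty$ otherwise.*

*Proof.* By independence, a change of measure and Jensen's inequality,

$$
n\,\mathrm{Var}[Z_n]=\sigma^2=\mathbb{E}_P[r^\star]-1\;\ge\;e^{\mathbb{E}_P[\log r^\star]}-1=e^{D_{\mathrm{KL}}(P\Vert Q)}-1, \tag{8}
$$

which is (2).

The factor $(n-R)/(n+R)$ lies in $[-1,1]$ and tends to $1$. Lemma 1 and dominated convergence therefore give $\liminf_n n\,\mathrm{Var}[L_n]\ge\sigma^2$. If some $\mathrm{Var}[L_k]$ is finite, Lemma 2 shows that the limit exists and equals $\sigma^2$. Otherwise every term of the sequence is $+\infty$. In both cases (3) follows from (8). ∎

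**Corollary 1.** *The bounds (2) and (3) also hold for the variances of $I_{\mathrm{NWJ}}^{m,n}$ and $I_{\mathrm{MINE}}^{m,n}$, respectively.*

*Proof.* Let $v=\mathrm{Var}[\mathbb{E}_{P_m}[\log r^\star]]\in[0,\infty]$, which does not depend on $n$. Variances of independent terms add, so $\mathrm{Var}[I_{\mathrm{NWJ}}^{m,n}]=v+\mathrm{Var}[Z_n]$ and $n\,\mathrm{Var}[I_{\mathrm{MINE}}^{m,n}]=nv+n\,\mathrm{Var}[L_n]$. Both claims now follow from Theorem 1. ∎
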